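\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\operatorname{Poi}}

\title{On the Convergence of the Empirical Distribution:\\
A Proof by Convexity in the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Berend--Kontorovich tail bound for
the $\ell_1$ error of the empirical distribution on a countable set, with the
original constants. It uses neither a general concentration inequality nor an
estimate of the expected error. A suitable exponential moment is convex in the
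sample size, so Jensen's inequality replaces the counts by independent Poisson
variables, and a one-variable computation finishes the proof.
\end{abstract}

\section{Introduction}
The simplest way to estimate a discrete distribution is to count. Let
$X_1,X_2,\ldots$ be independent samples from a distribution
$\bp=(p_1,p_2,\ldots)$ on $\N$, and let $N_j(n)$ be the number of occurrences
of $j$ among the first $n$ of them. The $\ell_1$ error of the empirical
frequencies is
\[
J_n=\sum_{j\in\N}\Bigl|\frac{N_j(n)}{n}-p_j\Bigr| .
\]
If $\bp$ is supported on $k$ points, Hoeffding's inequality and a union bound
over the subsets of the support give the Bretagnolle--Huber--Carol inequality
(see \cite{WOSVW})
\begin{equation}\label{eq:bhc}
P(J_n>\eps)\le 2^k\exp(-n\eps^2/2).
\end{equation}
Devroye \cite[Lemma 3]{Dev} proved the bound $3\exp(-n\eps^2/25)$ for
$\eps\ge\sqrt{20k/n}$. His argument makes the counts independent by taking a
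Poisson number of samples, and pays for the change of sample size with an error
term.

Berend and Kontorovich \cite{BK} (see also \cite{BK13}) improved Devroye's
constant and allowed infinite support. They observe that $J_n$ has bounded
differences, apply McDiarmid's inequality \cite{McD}, and then estimate
$\E J_n$, using de Moivre's formula for the binomial mean absolute deviation on
the small atoms. The triangle inequality can replace that formula, and the
result is the simplest earlier proof we know. The later accounts \cite{Can,CKW}
also combine a bound on the mean with McDiarmid's inequality. On this route the
exponential decay comes entirely from the cited inequality, and thus from a Doob
martingale, a bound on the conditional ranges of its increments, and Hoeffding's
lemma.

Our aim is to prove the theorems of \cite{BK} without this apparatus. We return
to Poisson sampling and show that it needs no error term at all, the reason
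being that a square is nonnegative. One estimate for a single Poisson variable
then supplies both the centering term and the exponent. Beyond the inequalities
of Jensen and Markov and the standard convergence theorems, we use only the fact
that a Poisson number of samples has independent Poisson counts.

\section{Main results}
All the tail bounds come from one estimate.

\begin{proposition}\label{prop:mgf}
For every distribution $\bp$ on $\N$, every $n\in\N$ and every $\lambda>0$,
\[
\E e^{\lambda nJ_n}\le e^{n\lambda^2/2}\prod_{j\in\N}
\min\bigl\{1+\lambda\sqrt{np_j},\;e^{2\lambda np_j},\;2\bigr\}.
\]
\end{proposition}

Put
\[
\gamma_n=\sum_{j\in\N}\min\Bigl\{\sqrt{p_j/n},\;2p_j\Bigr\}.
\]
Since $1+x\le e^x$, the product above is at most $e^{\lambda n\gamma_n}$.
Markov's inequality with $\lambda=\eps$ therefore gives
\begin{equation}\label{eq:tail}
P(J_n>\gamma_n+\eps)
\le e^{-\eps n(\gamma_n+\eps)}\,\E e^{\eps nJ_n}
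\le\exp(-n\eps^2/2),\qquad n\in\N,\ \eps>0.
\end{equation}
We deduce the three theorems of Berend and Kontorovich \cite{BK}.

\begin{theorem}\label{thm:finite}
If $\bp$ is supported on $k$ points, $n\in\N$ and $\eps\ge\sqrt{k/n}$, then
\[
P(J_n>\eps)\le\exp\Bigl(-\frac n2\bigl(\eps-\sqrt{k/n}\bigr)^2\Bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:nu}
If $\nu(\bp)=\sum_j\sqrt{p_j}<\infty$, then for all $n\in\N$ and $\eps>0$,
\[
P\bigl(J_n>\nu(\bp)/\sqrt n+\eps\bigr)\le\exp(-n\eps^2/2).
\]
\end{theorem}

Their main theorem makes no assumption on $\bp$. It is stated in terms of
\[
\alpha_n=2\sum_{p_j<1/n}p_j,\qquad
\beta_n=\frac1{\sqrt n}\sum_{p_j\ge1/n}\sqrt{p_j}.
\]

\begin{theorem}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(i)] For every $\bp$, $n\in\N$ and $\eps>0$, we have
$P(J_n>\alpha_n+\beta_n+\eps)\le\exp(-n\eps^2/2)$.
\item[(ii)] For every $\bp$, we have $\alpha_n+\beta_n\to0$ as $n\to\infty$.
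\item[(iii)] For every sequence $1>r_1>r_2>\cdots$ tending to $0$, some $\bp$
satisfies $\alpha_n+\beta_n>r_n$ for all $n\in\N$.
\end{itemize}
\end{theorem}

\begin{remark}
The entry $2$ in Proposition~\ref{prop:mgf} is not needed for these theorems.
It costs no extra work and yields \eqref{eq:bhc}, so the union bound and the
bounds of \cite{BK} are cases of one inequality. We do not recover McDiarmid's
concentration around the exact mean $\E J_n$, which is an intermediate step in
\cite{BK}. Nor do we treat the complementary lower bounds on expectations given
there.
\end{remark}

\section{Proofs}
The first lemma removes the dependence between the counts. Its growth condition
serves only to make the sums converge.

\begin{lemma}\label{lem:compare}
Let $f_j:[0,\infty)\to\R$, $j\in\N$, be convex functions with
$|f_j(x)|\le C(x+p_j)$ for some constant $C$. If $Y_j\sim\Poi(np_j)$ are
independent, then
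\[
\E\exp\sum_j f_j(N_j(n))\le\E\exp\sum_j f_j(Y_j).
\]
\end{lemma}

\begin{proof}
For $m\ge0$ let $G_m=\exp\sum_jf_j(N_j(m))$, so that $|\log G_m|\le C(m+1)$.
Condition on $X_1,\ldots,X_m$. One more occurrence of $j$ would multiply $G_m$
by
\[
\rho_j=\exp\bigl(f_j(N_j(m)+1)-f_j(N_j(m))\bigr).
\]
Hence
\[
G_{m+1}=G_m\,\rho_{X_{m+1}},\qquad
G_{m+2}\ge G_m\,\rho_{X_{m+1}}\rho_{X_{m+2}}.
\]
The second relation is an equality if $X_{m+1}\ne X_{m+2}$, and it is the
convexity of $f_j$ if both samples equal $j$. Averaging over the two new
samples, with $R=\sum_jp_j\rho_j$, we get
\[
\E G_{m+2}-2\,\E G_{m+1}+\E G_m\ge\E\bigl[G_m(R-1)^2\bigr]\ge0 .
\]
So $m\mapsto\E G_m$ is convex. If $T\sim\Poi(n)$ is independent of the samples,
Jensen's inequality gives $\E G_n\le\E G_T$. This is the claim, because the
counts $N_j(T)$ are independent with laws $\Poi(np_j)$.
\end{proof}

\begin{remark}
For finite support, the convexity of $m\mapsto\E G_m$ also follows from the
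theorem of Davenport and P\'olya \cite{DP} that binomial convolution preserves
log-convexity. The closest reduction we know in the concentration literature is
Agrawal's \cite[Proposition 2.4]{Agr}, for relative entropy. It splits each
convex function into two monotone parts and uses negative association, at the
cost of a factor $2$ in the exponent.
\end{remark}

The upper tail of a Poisson variable is heavier than Gaussian. We correct this
with a small linear term, which will cancel in the sum over $j$.

\begin{lemma}\label{lem:one}
Let $\mu\ge0$, $\lambda>0$, $Y\sim\Poi(\mu)$ and $D=Y-\mu$. Then
\[
\E\exp\bigl(\lambda|D|-\lambda^2D/6\bigr)\le
e^{\lambda^2\mu/2}\min\bigl\{1+\lambda\sqrt\mu,\;e^{2\lambda\mu},\;2\bigr\}.
\]
\end{lemma}

\begin{proof}
We start from Delyon's inequality \cite[Proposition 12]{Del},
\[
e^{x-x^2/6}\le1+x+x^2/3,\qquad x\in\R.
\]
It holds because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$ and its derivative
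$x^3/(9+9x+3x^2)$ has the sign of $x$. Taking $x=\pm\lambda$, we obtain
\begin{equation}\label{eq:two}
\E e^{tD}=e^{\mu(e^t-1-t)}\le e^{\lambda^2\mu/2}=:M
\qquad\text{for } t=\pm\lambda-\lambda^2/6 .
\end{equation}
Let $A=\E e^{\lambda|D|-\lambda^2D/6}$ and $B=\E e^{-\lambda|D|-\lambda^2D/6}$.
Since $|D|\le D+2\mu$, \eqref{eq:two} gives $A\le Me^{2\lambda\mu}$. Next,
$A+B$ is the sum of the two expectations in \eqref{eq:two}, so $A+B\le2M$; in
particular $A\le2M$. Finally, $\E D=0$, so Jensen's inequality gives
$AB\ge e^{\lambda\E|D|}e^{-\lambda\E|D|}=1$. Thus $A(2M-A)\ge1$, that is,
\[
(A/M-1)^2\le1-M^{-2}=1-e^{-\lambda^2\mu}\le\lambda^2\mu .\qedhere
\]
\end{proof}

The last step is a form of Le Cam's classical bound on total variation in terms
of the Hellinger affinity.

\begin{proof}[Proof of Proposition~\ref{prop:mgf}]
The convex functions
\[
f_j(x)=\lambda|x-np_j|-\frac{\lambda^2}{6}(x-np_j)
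\]
satisfy the condition of Lemma~\ref{lem:compare} with
$C=n(\lambda+\lambda^2/6)$. Since $\sum_j(N_j(n)-np_j)=0$, we have
$\sum_jf_j(N_j(n))=\lambda nJ_n$. By Lemma~\ref{lem:compare}, Fatou's lemma and
independence,
\[
\E e^{\lambda nJ_n}\le\E\prod_{j\in\N}e^{f_j(Y_j)}
\le\liminf_{\ell\to\infty}\prod_{j\le\ell}\E e^{f_j(Y_j)}.
\]
Apply Lemma~\ref{lem:one} with $\mu=np_j$ to each factor, and use
$\sum_jnp_j=n$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:finite} and~\ref{thm:nu}]
By definition $\gamma_n\le\nu(\bp)/\sqrt n$, so \eqref{eq:tail} implies
Theorem~\ref{thm:nu}. On $k$ points, Cauchy--Schwarz gives $\nu(\bp)\le\sqrt k$.
Theorem~\ref{thm:finite} follows on replacing $\eps$ by $\eps-\sqrt{k/n}$, the
case $\eps=\sqrt{k/n}$ being trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Atom $j$ contributes either $2p_j$ or $\sqrt{p_j/n}$ to $\alpha_n+\beta_n$.
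Hence $\gamma_n\le\alpha_n+\beta_n$, and \eqref{eq:tail} gives (i).

This contribution never exceeds $2p_j$, since $\sqrt{p_j/n}\le p_j$ when
$p_j\ge1/n$. For fixed $j$ it equals $\sqrt{p_j/n}$ for all large $n$, and so
tends to $0$. Dominated convergence gives (ii).

For (iii), set $r_0=1$ and, for each $m\in\N$, take $m$ atoms of mass
$(r_{m-1}-r_m)/m<1/m$. The masses sum to $1$. The atoms with $m\ge n$ are all
lighter than $1/n$ and have total mass $r_{n-1}$, so
$\alpha_n\ge2r_{n-1}>r_n$.
\end{proof}

\end{document}
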